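# A short proof of the error estimates for a semilinear elliptic control problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the error estimates of Arada, Casas and Tröltzsch for box-constrained control of a monotone semilinear elliptic equation. The domain is convex, of class $C^{1,1}$ and of dimension $n=2$ or $3$, and the integrand of the cost is uniformly convex in the control. Controls are piecewise constant and states piecewise linear on quasi-uniform meshes. If the discrete optimal controls converge weakly\* to a control satisfying a second order sufficient condition, the error is $O(h)$ in $L^2$ and $O(h^\lambda)$ in $L^\infty$, where $\lambda=2-n/2$ in general and $\lambda=1$ on meshes of nonnegative type. The proof treats a discrete optimal control as an exact stationary point of a slightly perturbed continuous problem. An appendix shows that $\lambda=1$ is admissible without the restriction to nonnegative type.

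**Keywords:** Semilinear elliptic equation, control constraints, piecewise constant controls, finite elements, error estimates.

**AMS subject classification:** 49K20, 49M25, 65N30

## 1 Introduction

We consider finite element approximations of the problem

$$
\begin{aligned}
(P)\quad \inf\ & J(u)=\int_\Omega L(x,y_u(x),u(x))\,dx,\\
& Ay_u+f(\cdot,y_u)=u\ \text{ in }\Omega,\qquad y_u=0\ \text{ on }\Gamma=\partial\Omega, \qquad\qquad (1.1)\\
& u\in U^{ad}=\{u\in L^\infty(\Omega)\mid \alpha\le u\le\beta\ \text{ a.e.}\},
\end{aligned}
$$

with $Ay=-\sum_{i,j}D_i(a_{ij}D_jy)$ and real bounds $\alpha\le\beta$. Arada, Casas and Tröltzsch [2, Theorems 9 and 10] proved the following under the assumptions recalled in Sections 2 and 5. If piecewise constant discrete optimal controls $\bar u_h$ converge weakly\* to a control $\bar u$ that satisfies a second order sufficient condition, then for small $h$

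$$
\|\bar u-\bar u_h\|_{L^2(\Omega)}\le Ch,\qquad \|\bar u-\bar u_h\|_{L^\infty(\Omega)}\le Ch^\lambda .
$$

Here $\lambda=2-n/2$, or $\lambda=1$ on meshes of nonnegative type. Our aim is a simpler proof of this result under the same hypotheses.

The first part of the paper concerns the continuous problem only. It ends with a pointwise inequality between stationary points of linearly perturbed versions of $(P)$. In the second part we show that $\bar u_h$ is such a stationary point, with a perturbation of size $h$ in $L^2$ and $h^\lambda$ in $L^\infty$. The last part deduces uniform convergence and both error estimates, in a few lines each.

We now describe the earlier proofs. Following the work of Falk [9] on linear-quadratic problems, they compare $\bar u_h$ with a discrete approximation of $\bar u$. In [2] this approximation is made stationary for a perturbed discrete problem, after an idea of Malanowski, Büskens and Maurer [14]. A second auxiliary control and estimates for the discrete Hessian are then needed. For boundary control, Casas, Mateos and Tröltzsch [4] shortened the argument considerably. They showed that $\bar u_h-\bar u$ itself lies in the cone of the second order condition, and they used a comparison control adapted to $J'(\bar u)$. Casas and Tröltzsch [5] gave an abstract theorem, which also covers other control spaces. It takes strong convergence as a hypothesis and bounds the error in terms of a comparison control. To apply it one has to prove strong convergence, through the optimal values, and regularity of $\bar u$.

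Perturbing the continuous problem instead is also a known idea. It underlies the a posteriori estimates of Kammann, Tröltzsch and Volkwein [13]. It is used by Cibulka, Dontchev and Kruger [8] for ordinary differential equations, and by Jork [12] for the variational discretization of control-affine elliptic problems. As in Hinze's variational discretization [11], it allows $\bar u$ to be inserted in the discrete optimality condition. Our use of the second order condition is that of [4]; see also the a posteriori analysis of Allendes, Fuica, Otárola and Quero [1].

Two observations make the present proof short.

- The perturbation can be estimated at $\bar u_h$, cell by cell. On a cell $\bar u_h$ is constant, so the gradient of $J$ at $\bar u_h$ is Lipschitz there. No comparison control, no projection formula and no regularity of $\bar u$ are needed.
- The pointwise inequality that gives the $L^\infty$ estimate can also be applied to two *discrete* solutions, and then it turns weak\* convergence into uniform convergence. Lower semicontinuity and convergence of optimal values are not needed.

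In particular, the discrete controls only have to be stationary. From the literature we take the solvability and regularity theory of the equations, the formulas for the derivatives of the cost, and classical estimates for linear finite elements. No result of [2] is used.

## 2 Assumptions and notation

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex domain of class $C^{1,1}$. The coefficients $a_{ij}\in C^{0,1}(\overline\Omega)$ satisfy $\sum a_{ij}(x)\xi_i\xi_j\ge m_0|\xi|^2$ with $m_0>0$. Subscripts on $f$ and $L$ denote partial derivatives. The following assumptions are those of [2], and they hold throughout.

**A1 -** $f$ is a Carathéodory function, of class $C^2$ in $y$, with $f_y\ge0$. On each set $\Omega\times[-M,M]$ the functions $f,f_y,f_{yy}$ are bounded, and $f_{yy}$ is Lipschitz in $y$, uniformly in $x$.

**A2 -** $L$ is a Carathéodory function, of class $C^2$ in $(y,u)$, with $L_{uu}\ge m>0$. On each set $\Omega\times[-M,M]^2$:

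- $|L|$ is dominated by a function in $L^2(\Omega)$, and $|L_y|$ by a function in $L^p(\Omega)$, where $p>n$;
- $L_u$ is Lipschitz in $x$, uniformly in $(y,u)$;
- the Hessian of $L$ in $(y,u)$ is bounded and Lipschitz in $(y,u)$, uniformly in $x$.

Thus $L_u$ is Lipschitz in all three variables on $\Omega\times[-M,M]^2$. After decreasing $p$ we may assume $p\le6$.

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$. The argument $x$ is omitted in expressions such as $f(y)$ or $L_u(y,u)$. The bilinear form of $A$ is

$$
a(y,\eta)=\int_\Omega\sum_{i,j}a_{ij}D_jy\,D_i\eta\,dx ,
$$

and $A^*$ is the formal adjoint of $A$. Constants $C$ depend neither on the mesh size $h\le 1$ nor on the choice of controls in $U^{ad}$.

## 3 State equation and adjoint equation

Let $B\in\{A,A^*\}$, $0\le c(x)\le M$ and $q\in\{2,p\}$. The Dirichlet problem for $B+c$ with data in $L^q(\Omega)$ has a unique solution $w\in H_0^1(\Omega)\cap W^{2,q}(\Omega)$, and

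$$
\|w\|_{W^{2,q}(\Omega)}\le C\,\|(B+c)w\|_q , \tag{3.1}
$$

see [10, Section 9.6]. The constant depends on $c$ only through $M$, because the energy estimate controls $\|w\|_6$ independently of $c$.

We also recall the following facts; see [17, Chapter 4]. Equation (1.1) has a unique solution $y_u\in H_0^1(\Omega)\cap L^\infty(\Omega)$, and $\|y_u\|_\infty\le C$ for $u\in U^{ad}$. Define $\varphi_u,z_{u,v}\in H_0^1(\Omega)$ by

$$
(A^*+f_y(y_u))\varphi_u=L_y(y_u,u),\qquad (A+f_y(y_u))z_{u,v}=v .
$$

Then $J$ is of class $C^2$ on $L^\infty(\Omega)$, with

$$
J'(u)v=(d_u,v),\qquad d_u=\varphi_u+L_u(y_u,u), \tag{3.2}
$$

$$
J''(u)v^2=\int_\Omega\Big[\big(L_{yy}(y_u,u)-\varphi_uf_{yy}(y_u)\big)z_{u,v}^2+2L_{yu}(y_u,u)z_{u,v}v+L_{uu}(y_u,u)v^2\Big]dx. \tag{3.3}
$$

By (3.1),

$$
\|y_u\|_{W^{2,p}(\Omega)}+\|\varphi_u\|_{W^{2,p}(\Omega)}\le C\qquad\forall\,u\in U^{ad}. \tag{3.4}
$$

Since $p>n$, the functions $y_u$ and $\varphi_u$ are bounded and Lipschitz, uniformly in $u\in U^{ad}$. The next lemma is standard, and we include its proof.

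**Lemma 1** *For $u,w\in U^{ad}$ and $v\in L^\infty(\Omega)$,*

$$
\|y_u-y_w\|_\infty+\|\varphi_u-\varphi_w\|_\infty\le C\|u-w\|_2, \tag{3.5}
$$

$$
|J''(u)v^2-J''(w)v^2|\le C\|u-w\|_\infty\|v\|_2^2. \tag{3.6}
$$

*Proof.* With $c=\int_0^1f_y(y_w+s(y_u-y_w))\,ds\ge0$ we have

$$
\begin{aligned}
(A+c)(y_u-y_w)&=u-w,\\
(A^*+f_y(y_u))(\varphi_u-\varphi_w)&=L_y(y_u,u)-L_y(y_w,w)+(f_y(y_w)-f_y(y_u))\varphi_w,\\
(A+f_y(y_u))(z_{u,v}-z_{w,v})&=(f_y(y_w)-f_y(y_u))z_{w,v}.
\end{aligned}
$$

Apply (3.1) with $q=2$ to these equations in turn, and use $H^2(\Omega)\subset L^\infty(\Omega)$ and $\|z_{w,v}\|_2\le C\|v\|_2$. This gives (3.5) and $\|z_{u,v}-z_{w,v}\|_2\le C\|u-w\|_2\|v\|_2$. The coefficients in (3.3) are bounded, and by (3.5) they change by at most $C\|u-w\|_\infty$ when $u$ is replaced by $w$. Hence (3.6) holds. □

## 4 Perturbed optimality conditions for $(P)$

Let $r\in L^\infty(\Omega)$. We call $u\in U^{ad}$ *$r$-stationary* if, for almost every $x\in\Omega$,

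$$
(d_u(x)+r(x))\,(t-u(x))\ge0\qquad\forall\,t\in[\alpha,\beta]. \tag{4.1}
$$

This is the first order necessary condition for minimizing $J(u)+(r,u)$ over $U^{ad}$.

**Lemma 2** *Let $u_i$ be $r_i$-stationary, $i=1,2$. Then, almost everywhere in $\Omega$,*

$$
(d_{u_1}-d_{u_2})(u_1-u_2)\le|r_1-r_2|\,|u_1-u_2|, \tag{4.2}
$$

$$
m\,|u_1-u_2|\le|r_1-r_2|+|\varphi_{u_1}-\varphi_{u_2}|+C|y_{u_1}-y_{u_2}|. \tag{4.3}
$$

*Proof.* Take $t=u_2(x)$ in the inequality for $u_1$, take $t=u_1(x)$ in the inequality for $u_2$, and add. This gives (4.2). Since $L_{uu}\ge m$ and $L_{uy}$ is bounded, the left-hand side of (4.2) is at least

$$
m|u_1-u_2|^2-\big(|\varphi_{u_1}-\varphi_{u_2}|+C|y_{u_1}-y_{u_2}|\big)|u_1-u_2|,
$$

and (4.3) follows. □

## 5 Finite-element approximation of $(P)$

The discretization is that of [2]. Let $(\mathcal T_h)$ be a shape-regular and quasi-uniform family of triangulations of convex polytopes $\Omega_h\subset\Omega$ whose boundary vertices lie on $\Gamma$. The strip $S_h=\Omega\setminus\Omega_h$ lies within distance $Ch^2$ of $\Gamma$, so that (see [16, Section 5.2])

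$$
\|v\|_{L^2(S_h)}\le Ch\|v\|_{H^1(\Omega)}\qquad\forall\,v\in H^1(\Omega). \tag{5.1}
$$

The boundary simplices are extended up to $\Gamma$. This gives a partition of $\Omega$ into cells $\hat T\supset T$, $T\in\mathcal T_h$. We only use that $\operatorname{diam}\hat T\le Ch$, which implies $|\hat T|\le C|T|$.

Let $U_h^{ad}$ consist of the controls in $U^{ad}$ that are constant on each $\hat T$. Let $V_h$ consist of the continuous functions on $\overline\Omega$ that are affine on each $T$ and vanish outside $\Omega_h$. For $u\in U^{ad}$, the discrete state and adjoint state $y_h(u),\varphi_h(u)\in V_h$ are the unique solutions of

$$
a(y_h,\eta)+(f(y_h),\eta)=(u,\eta),\qquad a(\eta,\varphi_h)+(f_y(y_h)\varphi_h,\eta)=(L_y(y_h,u),\eta)\qquad\forall\,\eta\in V_h .
$$

The discrete problem is

$$
(P_h)\quad\inf\ J_h(u)=\int_{\Omega_h}L(x,y_h(u),u)\,dx,\qquad u\in U_h^{ad}.
$$

We call $u\in U_h^{ad}$ *stationary for $(P_h)$* if

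$$
J_h'(u)(v-u)=\int_{\Omega_h}\big(\varphi_h(u)+L_u(y_h(u),u)\big)(v-u)\,dx\ge0\qquad\forall\,v\in U_h^{ad}. \tag{5.2}
$$

Every local or global solution of $(P_h)$ is stationary.

## 6 Error estimates for the state and the adjoint state

Let $I_h$ be the nodal interpolation operator onto $V_h$. Define the Ritz projections $R_hw,R_h^*w\in V_h$ by $a(w-R_hw,\eta)=0$ and $a(\eta,w-R_h^*w)=0$ for all $\eta\in V_h$. For $w$ vanishing on $\Gamma$ and $R\in\{R_h,R_h^*\}$ we use the classical linear estimates

$$
\|w-Rw\|_2+h\|\nabla(w-Rw)\|_2\le Ch^2\|w\|_{H^2(\Omega)}, \tag{6.1}
$$

$$
\|w-Rw\|_\infty\le Ch^\lambda\|w\|_{W^{2,p}(\Omega)}. \tag{6.2}
$$

Estimate (6.1) is Céa's lemma combined with the Aubin–Nitsche argument, with (5.1) accounting for the strip [6, 16]. The inverse inequality $\|\eta\|_\infty\le Ch^{-n/2}\|\eta\|_2$, applied to $\eta=Rw-I_hw$, then gives (6.2) with $\lambda=2-n/2$. On triangulations of nonnegative type, for which the stiffness matrices of $A$ and $A^*$ satisfy the sign conditions of the discrete maximum principle, (6.2) holds with $\lambda=1$. This is due to Ciarlet and Raviart [7]; see [3] for curved domains. The appendix gives an independent proof that $\lambda=1$ is admissible for all the triangulations of Section 5.

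From now on, $\lambda\in(0,1]$ is any exponent for which (6.2) holds. The following lemma is known [3]. We prove it by comparison with the Ritz projection, in the manner of Wheeler [18].

**Lemma 3** *For $u\in U^{ad}$, the function $\gamma=|y_u-y_h(u)|+|\varphi_u-\varphi_h(u)|$ satisfies*

$$
\|\gamma\|_2\le Ch^2,\qquad\|\gamma\|_\infty\le Ch^\lambda .
$$

*Proof.* Write $y,\varphi,y_h,\varphi_h$ for the four functions. By (3.4) and (6.2), $R_hy$ and $R_h^*\varphi$ are uniformly bounded. The difference $\theta=y_h-R_hy$ satisfies

$$
a(\theta,\theta)+(f(y_h)-f(R_hy),\theta)=(f(y)-f(R_hy),\theta).
$$

The second term is nonnegative, so (6.1) gives $\|\nabla\theta\|_2\le C\|y-R_hy\|_2\le Ch^2$. By the inverse and Sobolev inequalities, $\|\theta\|_\infty\le Ch^{-n/6}\|\theta\|_6\le Ch^{3/2}$. Together with (6.1) and (6.2), this proves both bounds for $y-y_h$. In particular, $y_h$ is uniformly bounded.

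For $\theta=\varphi_h-R_h^*\varphi$ we have

$$
a(\theta,\theta)+(f_y(y_h)\theta,\theta)=\big(L_y(y_h,u)-L_y(y,u)+f_y(y)\varphi-f_y(y_h)R_h^*\varphi,\ \theta\big).
$$

The right-hand side is at most $C(\|y-y_h\|_2+\|\varphi-R_h^*\varphi\|_2)\|\theta\|_2\le Ch^2\|\theta\|_2$, and we conclude in the same way. □

## 7 Solutions of $(P_h)$ as perturbed stationary points

The next proposition is the only link we need between $(P_h)$ and $(P)$.

**Proposition 1** *If $u$ is stationary for $(P_h)$, then $u$ is $r_h$-stationary for a function $r_h$ with*

$$
\|r_h\|_2\le Ch,\qquad\|r_h\|_\infty\le Ch^\lambda. \tag{7.1}
$$

*Proof.* For $T\in\mathcal T_h$ set

$$
d_T=\frac1{|T|}\int_T\big(\varphi_h(u)+L_u(y_h(u),u)\big)\,dx,\qquad r_h=d_T-d_u\ \text{ on }\hat T .
$$

In (5.2), choose $v=t\in[\alpha,\beta]$ on $\hat T$ and $v=u$ elsewhere. This gives $d_T\,(t-u)\ge0$ on $\hat T$, which is (4.1) with $r=r_h$.

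Since $u$ is constant on $\hat T$, it follows from (3.4) and **A2** that $d_u=\varphi_u+L_u(\cdot,y_u,u)$ is Lipschitz on $\hat T$, with a uniform constant. So $d_u$ differs on $\hat T$ from its mean over $T$ by at most $Ch$. The integrand in $d_T$ differs from $d_u$ by at most $C\gamma$, with $\gamma$ as in Lemma 3. Therefore

$$
|r_h|\le Ch+\frac C{|T|}\int_T\gamma\,dx\qquad\text{on }\hat T .
$$

Thus $\|r_h\|_\infty\le C(h+\|\gamma\|_\infty)$. The Cauchy–Schwarz inequality and $|\hat T|\le C|T|$ give $\|r_h\|_2\le C(h+\|\gamma\|_2)$. Lemma 3 now yields (7.1). □

**Remark 1** *For the tracking integrand $L=\frac12(y-y_d(x))^2+\frac\kappa2u^2$ the control cancels from the perturbation, and $r_h=\frac1{|T|}\int_T\varphi_h(u)\,dx-\varphi_u$ on $\hat T$.*

## 8 Uniform convergence

From here on $h$ runs through a sequence tending to zero, $\bar u_h$ is stationary for $(P_h)$, and $r_h$ is the perturbation given by Proposition 1.

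**Proposition 2** *If $\bar u_h$ converges weakly\* to $\bar u$ in $L^\infty(\Omega)$, then $\|\bar u_h-\bar u\|_\infty\to0$ and $\|d_{\bar u_h}-d_{\bar u}\|_\infty\to0$. Moreover, $\bar u$ is $0$-stationary.*

*Proof.* By (3.4) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $y_{\bar u_h}$ and $\varphi_{\bar u_h}$ converge uniformly. Apply (4.3) to two of its members $\bar u_h$ and $\bar u_{h'}$. Since $\|r_h\|_\infty\to0$, this subsequence of controls is Cauchy in $L^\infty(\Omega)$, and its limit can only be $\bar u$. Hence the whole sequence converges uniformly to $\bar u$, and $\bar u\in U^{ad}$. By (3.2) and (3.5), $d_{\bar u_h}\to d_{\bar u}$ uniformly, so we can pass to the limit in (4.1). □

**Remark 2** *If the $\bar u_h$ are global solutions, then $\bar u$ solves $(P)$, although we shall not need this. Indeed, $J_h-J\to0$ uniformly on $U^{ad}$ by Lemma 3 and $|S_h|\to0$, and $J$ is $L^2$-continuous on $U^{ad}$ by (3.5). Any $w\in U^{ad}$ is the $L^2$-limit of its cell averages $w_h\in U_h^{ad}$. Hence $J(\bar u)=\lim J_h(\bar u_h)\le\lim J_h(w_h)=J(w)$.*

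## 9 Error estimates for the optimal control

The second order sufficient condition of [2] reads as follows.

**(SSC)** There are $\delta,\tau>0$ such that $J''(\bar u)v^2\ge\delta\|v\|_2^2$ for every $v\in L^\infty(\Omega)$ satisfying

$$
v\ge0\ \text{ where }\bar u=\alpha,\qquad v\le0\ \text{ where }\bar u=\beta,\qquad v=0\ \text{ where }|d_{\bar u}|\ge\tau. \tag{9.1}
$$

**Theorem 1** *Assume **A1** and **A2**, and let the domain and the triangulations be as in Sections 2 and 5. Let $\bar u_h$ be solutions of $(P_h)$, or merely stationary points, converging weakly\* in $L^\infty(\Omega)$ to a control $\bar u$ that satisfies (SSC). Then, for all sufficiently small $h$,*

$$
\|\bar u-\bar u_h\|_2\le Ch,\qquad\|\bar u-\bar u_h\|_\infty\le Ch^\lambda ,
$$

*where $C$ is independent of $h$ and $\lambda$ is the exponent in (6.2). In particular, one may take $\lambda=2-n/2$, and $\lambda=1$ on triangulations of nonnegative type.*

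*Proof.* Put $e=\bar u_h-\bar u$. By Proposition 2, $\bar u$ is $0$-stationary. By Proposition 2 and (7.1), for small $h$ we have

$$
\|d_{\bar u_h}+r_h-d_{\bar u}\|_\infty<\tau\qquad\text{and}\qquad C\|e\|_\infty\le\delta/2,
$$

where $C$ is the constant of (3.6).

We claim that $e$ satisfies (9.1). The two sign conditions hold because $\bar u_h\in U^{ad}$. Where $d_{\bar u}\ge\tau$, both $d_{\bar u}$ and $d_{\bar u_h}+r_h$ are positive, so (4.1) forces $\bar u=\bar u_h=\alpha$. Likewise $\bar u=\bar u_h=\beta$ where $d_{\bar u}\le-\tau$. This proves the claim.

By the mean value theorem, $(d_{\bar u_h}-d_{\bar u},e)=J''(\bar u+se)e^2$ for some $s\in(0,1)$. Using (SSC) and (3.6) for the first inequality and (4.2) for the second, we get

$$
\frac\delta2\|e\|_2^2\le J''(\bar u+se)e^2=(d_{\bar u_h}-d_{\bar u},e)\le\|r_h\|_2\|e\|_2 .
$$

Thus $\|e\|_2\le\frac2\delta\|r_h\|_2\le Ch$. Finally, (4.3) and (3.5) give

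$$
m\|e\|_\infty\le\|r_h\|_\infty+C\|e\|_2\le Ch^\lambda. \qquad\Box
$$

**Remark 3** *Theorem 1 contains Theorems 9 and 10 of [2], and Proposition 2 contains their Theorem 8. By Proposition 3 below, the hypotheses of Theorem 1 even give $\|\bar u-\bar u_h\|_\infty\le Ch$ in both dimensions. The argument depends on the fact that (5.2) decouples cell by cell, so it does not cover continuous piecewise linear controls.*

## Appendix: the maximum norm estimate without sign conditions

This appendix is needed only to dispense with the nonnegative type hypothesis, and so with the citation of [3, 7]. For $n=2$ we already have $2-n/2=1$. For $n=3$ we use a simple form of the well-known method of weighted norms and regularized Green's functions; see, for example, Rannacher and Scott [15].

**Proposition 3** *Let $n=3$. For the triangulations of Section 5, estimate (6.2) holds with $\lambda=1$.*

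*Proof.* By symmetry between $A$ and $A^*$ it suffices to treat $R_h$. Let $\|w\|_{W^{2,p}(\Omega)}=1$, so that $\|\nabla w\|_\infty\le C$ and $\|w-I_hw\|_\infty\le Ch$. Fix $T\in\mathcal T_h$ and $x_0\in T$. Let $\psi$ be the function that is affine on $T$, vanishes elsewhere, and satisfies $(\psi,\eta)=\eta(x_0)$ for all affine $\eta$. By scaling, $|\psi|\le Ch^{-3}$.

Let $g\in H_0^1(\Omega)$ solve $A^*g=\psi$, and put $g_h=R_h^*g$ and $E=g-g_h$. By Galerkin orthogonality, $(\psi,w-R_hw)=a(w-R_hw,E)=a(w-I_hw,E)$. Hence

$$
|(R_hw-I_hw)(x_0)|=|(\psi,R_hw-I_hw)|\le Ch+|a(w-I_hw,E)|. \tag{A.1}
$$

The energy estimate, (3.1) and (6.1) give

$$
\|g\|_{H^1}+\|g_h\|_{H^1}\le C\|\psi\|_{6/5}\le Ch^{-1/2},\qquad\|E\|_2+h\|\nabla E\|_2\le Ch^2\|\psi\|_2\le Ch^{1/2}. \tag{A.2}
$$

*Step 1.* We show that $\|\omega\nabla E\|_2\le Ch^{1/2}$ for the weight $\omega=h+|x-x_0|$. Let $\xi$ be a component of $x-x_0$. For $\eta\in V_h$, the second derivatives of $\xi\eta$ on each simplex are bounded by $C|\nabla\eta|$, so

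$$
\|\nabla(\xi\eta-I_h(\xi\eta))\|_2\le Ch\|\nabla\eta\|_2. \tag{A.3}
$$

By (3.1) and the product rule, $\|\xi g\|_{H^2}\le C(\|\xi\psi\|_2+\|g\|_{H^1})\le Ch^{-1/2}$. Therefore, by (6.1), (A.2) and (A.3), the function $\chi=R_h^*(\xi g)-I_h(\xi g_h)\in V_h$ satisfies

$$
\|\nabla(\xi E-\chi)\|_2\le Ch^{1/2}. \tag{A.4}
$$

Since $a(\eta,E)=0$ for all $\eta\in V_h$,

$$
a(\chi,\xi E)=a(\xi\chi-I_h(\xi\chi),E)+\int_\Omega\sum_{i,j}a_{ij}\big(E\,D_j\chi\,D_i\xi-\chi\,D_j\xi\,D_iE\big)\,dx .
$$

Integrate the last term by parts, and use (A.3) and (A.2). This gives

$$
|a(\chi,\xi E)|\le C(h\|\nabla E\|_2+\|E\|_2)\|\nabla\chi\|_2\le Ch^{1/2}\|\nabla\chi\|_2 .
$$

With (A.4) we obtain $a(\chi,\chi)\le Ch^{1/2}\|\nabla\chi\|_2$. Hence $\|\nabla\chi\|_2\le Ch^{1/2}$, and then $\|\nabla(\xi E)\|_2\le Ch^{1/2}$. As $\xi\nabla E=\nabla(\xi E)-E\nabla\xi$, the claim follows from (A.2).

*Step 2.* Direct integration gives $\|\omega^{-1}\|_{H^1(\Omega)}\le Ch^{-1/2}$. So $\|\omega^{-1}\|_6\le Ch^{-1/2}$ by the Sobolev inequality, and $\|\omega^{-1}\|_{L^2(S_h)}\le Ch^{1/2}$ by (5.1). Since $p>3$, and $I_hw=0$ on $S_h$,

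$$
\|\omega^{-1}\nabla(w-I_hw)\|_2\le\|\omega^{-1}\|_6\|\nabla(w-I_hw)\|_{L^3(\Omega_h)}+\|\omega^{-1}\|_{L^2(S_h)}\|\nabla w\|_\infty\le Ch^{1/2}.
$$

Together with Step 1 this yields $|a(w-I_hw,E)|\le Ch$. By (A.1), $\|R_hw-I_hw\|_\infty\le Ch$, and the assertion follows. □
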